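# On the Incremental Input-Output Stability of Event-Triggered Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often a controller must transmit in order to guarantee an *incremental* $\mathcal L_2$-gain, when the performance output includes the control input. The triggering rule and the messages are arbitrary, and a finite bias is allowed. For linear plants, with zero-order or with arbitrary holds, we prove that event triggering saves nothing in the long run. Once any disturbance is perturbed by an arbitrarily small persistent noise with components on arbitrarily short time scales, the average sampling frequency is almost surely at least that of the best fixed schedule. For $C^1$ nonlinear plants, the bound of the linearization holds up to any tolerance for schemes that operate close enough to the equilibrium. Under a standard Riccati hypothesis and with arbitrary holds, periodic sampling is an optimal schedule. The expected number of silences up to time $T$ that exceed its period by a fixed margin is then $O(T^{2/(r+2)})$, where $r\ge1$ is the multiplicity of a singular value. For linear plants, uniform noise and small margins, a threshold indexed by a counter attains this order.

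## 1 Introduction

An event-triggered controller decides from the measured signals when to use the network. The hope is that it keeps the guarantees of a time-triggered design while transmitting less on the disturbances that actually occur. Reference [2] confirmed this for the variance of a first-order system, and [3] gave a general stabilizing rule for nonlinear plants. References [4, 5] guarantee finite $\mathcal L_2$- and $\mathcal L_p$-gains.

Ghodrat and Marquez [1] study amplitude-bounded disturbances that are also dominated by a function of the state. They preserve the local $\mathcal L_2$-gain of a nonlinear design, and then relax the trigger by a term that decays either with time or with the event counter. This lengthens the inter-event times for a prescribed initial period, and costs only a finite bias in the gain inequality. It is natural to ask how much communication a finite bias can buy, and whether the saving can last.

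For linear plants, sharp comparisons with periodic control are available. Reference [6] shows that uniform sampling is $\mathcal H_\infty$-optimal among fixed schedules when the hold is free. Reference [7] gives an event-triggered controller with the same gain that is slower than the optimal periodic one, except on an atypical class of signals. Reference [8] shows, in discrete time and under a regularity assumption on the scheduler, that *some* disturbance removes the advantage. The picture is that event triggering helps typically, although perhaps not in the worst case.

These gains compare a response with the equilibrium. Input-output stability in the sense of Zames [9] also requires continuity, which is measured by the incremental gain. This gain bounds the effect of an added disturbance when the loop is already being driven, and a finite ordinary gain does not imply it; see, e.g., [10]. We show that for the incremental gain the typical advantage of event triggering disappears. Throughout, the output includes the control input and the disturbance contains a small persistent noise.

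Our first contribution concerns zero bias and $C^1$ plants with bounded derivatives. Almost surely, the event times of a run, frozen into a fixed schedule, suffice for the linearization along that run to achieve the same gain against *all* disturbances (Theorem 3.1).

Our second and main contribution allows a bias, so that the closed loop may be discontinuous. The long-run sampling frequency is still almost surely at least that of the best fixed schedule (Theorem 3.2). This is exact for linear plants, and holds in the small-signal limit for nonlinear ones. With free holds and a Riccati hypothesis, periodic sampling attains that limit (Theorem 3.3).

Third, under the same hypothesis, we bound the number of long silences that a bias can buy (Theorem 4.1). For linear plants, uniform noise and silences slightly longer than the optimal period, a counter-indexed condition in the spirit of [1] matches the bound (Theorem 4.2).

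Our requirement is stronger than that of [7, 8]. In return, the lower bound holds almost surely rather than for one constructed disturbance, and it needs no regularity of the trigger beyond measurability. Differentiating a nonlinear loop to obtain a linear one is a classical idea [11, 12]. We also use the distance formula of [13, 14], and the periodic controller below is the known one of [6]. The main new tool is a coupling of two runs (Lemma 3.2), which replaces differentiation when there is a bias.

Section 2 states the problem. Sections 3 and 4 contain the results, and Section 5 gives examples. The longer proofs are in the Appendix.

## 2 Preliminaries and Problem Statement

### 2.1 Notation and Definitions

We write $\|\cdot\|_I$ for the $\mathcal L_2$-norm on an interval $I$, and $\|\cdot\|_T$ when $I=[0,T]$. The supremum norm is $\|\cdot\|_\infty$, and $a_+=\max\{a,0\}$. The letter $c$ denotes positive constants that may change from line to line. A $\Delta$-step function is constant on each interval $[j\Delta,(j+1)\Delta)$.

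The plant is
$$\dot x=f(x,u,w),\qquad z=(g(x),u),\qquad x(0)=0. \tag{1}$$
The maps $f,g$ are $C^1$, vanish at the origin and have bounded derivatives. The last condition is no restriction when all signals stay in a compact set. The linearization at the origin is
$$\dot x=Ax+Bu+Ew,\qquad z=(Cx,u). \tag{2}$$
On a finite interval we write its zero-state response as $z=G_ww+G_uu$.

For $Q\in(0,\infty]$, let $\mathscr W_Q$ be the set of measurable disturbances with $\|w\|_\infty<Q$. No bound in terms of the state is imposed.

**Definition 2.1.** A *scheme* assigns to each $w\in\mathscr W_Q$ a locally square-integrable input $u^w$ and a set of events in $(0,\infty)$, finite on bounded intervals. The input and the number of events in each interval are Borel functions of $w$. Moreover:

- **(S1)** If $w=\tilde w$ on $[0,s]$, the two runs have the same input and the same events on $[0,s)$.
- **(S2)** If in addition neither run has an event in $[s,t]$, their inputs agree on $[0,t]$.

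The scheme has a *zero-order hold* if its input changes only at events. Without this restriction we speak of a *free hold*. It is *$\rho$-bounded* if $|x|,|u|,|w|\le\rho$ along all its runs. The number of events in $(0,T]$ is $N^w(T)$.

Condition (S2) says that the actuator learns only from messages and from their absence. The sensor may know the entire past of $w$, and messages may have any content.

**Definition 2.2.** A scheme has *incremental gain $\Gamma>0$ with bias $\eta(\cdot)\ge0$* if, for all $w,\tilde w\in\mathscr W_Q$ and all $T$,
$$\|z^w-z^{\tilde w}\|_T^2\le\Gamma^2\|w-\tilde w\|_T^2+\eta(T). \tag{3}$$
The bias is *finite* if $\eta$ is constant.

If the undisturbed loop stays at rest, then (3) with $\tilde w=0$ and finite bias is the local gain inequality of [1] for the zero initial state.

**Definition 2.3.** A *dither* of mesh $\Delta=2^{-l}$, $l\in\mathbb Z_{\ge0}$, and size $\sigma>0$ is a random $\Delta$-step function with values $\sigma\nu_0,\sigma\nu_1,\dots$. Here the $\nu_j$ are independent and have a common bounded density supported in the unit ball.

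A random disturbance $w$ *contains* the dither $\nu$ if $w=w_0+\nu$, where $w_0$ is independent of $\nu$ and $\|w_0\|_\infty+\sigma<Q$. It is *noisy* if it contains dithers of arbitrarily small mesh.

Every fixed disturbance in $\mathscr W_Q$ becomes noisy after an arbitrarily small perturbation. It suffices to add independent dithers of meshes $2^{-l}$ whose sizes have a small sum.

### 2.2 Problem Setup

Fix one of the two types of hold. A *schedule* on $[0,R]$, $R\le\infty$, is a set $\pi=\{t_1<t_2<\cdots\}\subset(0,R)$ that is finite on bounded intervals. Put $t_0=0$, and $t_{N+1}=R$ if $\pi$ has $N$ points. Let $\mathscr U_j$ be the space of $\mathcal L_2$ inputs that vanish on $[0,t_{j+1}]$. For a zero-order hold they must also be constant on every $(t_i,t_{i+1})$.

**Definition 2.4.** A schedule is *$\Gamma$-admissible* for a linear plant if there is a bounded linear map $u=Kw$ such that

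- $Kw\in\mathscr U_j$ whenever $w$ vanishes on $[0,t_j]$, for every $j\ge0$;
- $\|z\|_{[0,R]}\le\Gamma\|w\|_{[0,R]}$ for every $w\in\mathcal L_2[0,R]$.

Such a map is causal. For $R=\infty$ it therefore defines a time-triggered scheme with incremental gain $\Gamma$ and zero bias. The best frequency of a fixed schedule is
$$\phi(\Gamma)=\inf_\pi\ \liminf_{T\to\infty}\frac{\#(\pi\cap(0,T])}{T}, \tag{4}$$
where $\pi$ ranges over the $\Gamma$-admissible schedules for (2) on $[0,\infty)$, and $\inf\emptyset=\infty$.

*Problem 1.* Among schemes with incremental gain $\Gamma$ and finite bias:

- (A) can the average sampling frequency on a typical disturbance be smaller than $\phi(\Gamma)$?
- (B) how many long silences can occur up to time $T$?

## 3 Incremental $\mathcal L_2$-gain Performance of Event-Triggered Systems

Until Assumption 3.1, every statement holds for either type of hold, the same type being used for schemes and schedules. We begin with zero bias.

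**Theorem 3.1.** *Let a scheme for (1) have incremental gain $\Gamma$ with zero bias, and let $w$ be noisy. Almost surely, the events of the run form a $\Gamma$-admissible schedule on $[0,\infty)$ for the linearization of (1) along that run.*

For a linear plant, one may thus record the event times of one typical run and reuse them for every disturbance, with a suitable linear controller and no loss of gain.

A bias rules out this differentiation argument. Our main result rests instead on three lemmas. Let $\mu(R)\le\infty$ be the least number of points in a $\Gamma$-admissible schedule for (2) on $[0,R]$.

**Lemma 3.1.** *We have $\phi(\Gamma)=\sup_R\mu(R)/R=\lim_{R\to\infty}\mu(R)/R$. If this number is finite, some $\Gamma$-admissible schedule on $[0,\infty)$ has at most $\phi(\Gamma)T$ points in $(0,T]$ for every $T$.*

In particular, $\phi(\Gamma)>0$ whenever $\Gamma$ is below the open-loop gain of (2).

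**Definition 3.1.** Let $R$ be a positive integer, $J\subset[0,R)$ a finite union of compact intervals, and $V\ne\{0\}$ a finite-dimensional subspace of $\mathcal L_2[0,R]$. The pair $(J,V)$ is a *probe* for a scheme, with constant $\Gamma'>\Gamma$, if for every $s\ge0$
$$\|z^w-z^{\tilde w}\|_{[s,s+R]}\ge\Gamma'\|w-\tilde w\|_{[s,s+R]} \tag{5}$$
whenever $w=\tilde w$ on $[0,s]$, the restriction of $(w-\tilde w)(s+\cdot)$ to $[0,R]$ lies in $V$, and neither run has an event in $s+J$.

**Lemma 3.2.** *Let a scheme satisfy (3), and let $w$ contain a dither of mesh $\Delta$ and size $\sigma$. Let $(J,V)$ be a probe in which $V$ consists of $\Delta$-step functions and has dimension $r$. Let $s_1<\dots<s_m$ be multiples of $\Delta$ such that the windows $[s_k,s_k+R]\subset[0,T]$ do not overlap. Then*
$$\sum_{k=1}^m\mathbb P(\text{no event in }s_k+J)\le c\Big(\frac{\eta(T)}{\sigma^2}\Big)^{\frac r{r+2}}m^{\frac2{r+2}}. \tag{6}$$
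*The constant depends only on $\Gamma,\Gamma',R,\Delta,r$ and the law of $\nu_0$.*

**Lemma 3.3.** *Let $R$ and $n\le\mu(R)$ be positive integers. There are $\rho,\Delta_0>0$, $\Gamma'>\Gamma$ and finitely many sets $J_a\subset(0,R)$ with the following properties.*

1. *Every subset of $(0,R)$ with fewer than $n$ points is disjoint from some $J_a$.*
2. *For each mesh $\Delta\le\Delta_0$ there are one-dimensional spaces $V_a$ of $\Delta$-step functions such that each $(J_a,V_a)$ is a probe, with constant $\Gamma'$, for every $\rho$-bounded scheme.*

*For a linear plant one may take $\rho=\infty$.*

We can now answer Problem 1-(A).

**Theorem 3.2.** *Let $0<\lambda<\phi(\Gamma)$. There are $\rho,\Delta_0>0$, with $\rho=\infty$ if the plant is linear, such that the following holds. Let a $\rho$-bounded scheme satisfy (3), and let $w$ contain a dither of mesh $\Delta\le\Delta_0$ and size $\sigma$. Then*
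$$\mathbb E\big(\lambda T-N^w(T)\big)_+\le c+c\Big(\frac{\eta(T)}{\sigma^2}\Big)^{1/3}T^{2/3}, \tag{7}$$
*where $c$ does not depend on the scheme, $w_0$, $\sigma$ or $T$. If the bias is finite, then*
$$\liminf_{T\to\infty}N^w(T)/T\ge\lambda\quad\text{almost surely.}$$

*Proof.* By Lemma 3.1 there are integers $R$ and $n\le\mu(R)$ with $n\ge\lambda R$. Let $X_T$ count the windows $(kR,(k+1)R)\subset[0,T]$ that contain fewer than $n$ events. Apply Lemma 3.2 with $r=1$ to each probe of Lemma 3.3 and add the results. This gives
$$\mathbb EX_T\le c(\eta(T)/\sigma^2)^{1/3}T^{2/3}.$$
Since $N^w(T)\ge n(\lfloor T/R\rfloor-X_T)\ge\lambda T-n-nX_T$, we obtain (7).

For constant $\eta$, the series $\sum_j2^{-j}X_{2^j}$ has finite expectation, so its terms tend to zero almost surely. As $X_T$ is nondecreasing, $X_T/T\to0$. $\square$

**Corollary 3.1.** *For a linear plant and a noisy disturbance, every scheme with incremental gain $\Gamma$ and finite bias satisfies $\liminf_TN^w(T)/T\ge\phi(\Gamma)$ almost surely. If $\phi(\Gamma)<\infty$, a linear time-triggered scheme with zero bias attains this frequency.*

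*Proof.* Let $\lambda\uparrow\phi(\Gamma)$ in Theorem 3.2, and use Lemma 3.1. $\square$

**Remark 3.1.** By (7), a scheme whose expected frequency stays below $\lambda$ by a fixed margin needs a bias of order at least $\sigma^2T$. A lasting saving therefore costs a bias proportional to the energy of the noise.

For free holds, $\phi(\Gamma)$ can be computed. We use the Riccati equation of state-feedback $\mathcal H_\infty$ control [15].

**Assumption 3.1.** The pair $(A,C)$ is observable, and there is $P=P^\top\ge0$ with
$$A^\top P+PA+C^\top C-PBB^\top P+\Gamma^{-2}PEE^\top P=0$$
such that $A_c=A-BF+EL$ is Hurwitz, where $F=B^\top P$ and $L=\Gamma^{-2}E^\top P$. Furthermore, let $H_\tau$ be the operator $v\mapsto Fe$ on $\mathcal L_2[0,\tau]$ defined by
$$\dot e=(A+EL)e+Ev,\qquad e(0)=0. \tag{8}$$
The number $h=\sup\{\tau:\|H_\tau\|<\Gamma\}$ is finite.

**Theorem 3.3.** *Under Assumption 3.1 and for free holds, $\phi(\Gamma)=1/h$. For (2), this frequency is attained with $\tau=h$ by*
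$$u(t)=-Fe^{A_c(t-k\tau)}x(k\tau),\qquad k\tau\le t<(k+1)\tau. \tag{9}$$
*For the nonlinear plant (1), given $0<\tau<h$ and $\rho>0$, there is $Q>0$ such that (9) is $\rho$-bounded and has incremental gain $\Gamma$ with zero bias.*

Together, Theorems 3.2 and 3.3 identify $1/h$ as the exact small-signal limit of the sampling frequency for nonlinear plants with free holds.

## 4 Extending the Inter-Event Times

We turn to Problem 1-(B). In this section Assumption 3.1 holds, holds are free, and the bias $\eta$ is constant. Let $M_\tau(T)$ be the largest number of disjoint open intervals of length $\tau$ in $[0,T]$ that contain no event.

The operator $H_h$ is compact and has norm $\Gamma$. Hence
$$r=\dim\ker(H_h^*H_h-\Gamma^2I)$$
is a positive integer.

### 4.1 Arbitrary Triggering Condition Scenario

**Lemma 4.1.** *For every $\tau>h$ there are an integer $R>\tau$, a number $\Gamma_2>\Gamma$ and an $r$-dimensional space $V\subset\mathcal L_2[0,R]$ such that*
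$$\|G_w\omega+G_uu\|_R\ge\Gamma_2\|\omega\|_R$$
*for all $\omega\in V$ and all $u\in\mathcal L_2[0,R]$ that vanish on $[0,\tau]$.*

**Theorem 4.1.** *Under Assumption 3.1, let $\tau>h$. There are $\rho,\Delta_0>0$, with $\rho=\infty$ for a linear plant, such that the following holds. If a $\rho$-bounded scheme has incremental gain $\Gamma$ and finite bias $\eta$, and $w$ contains a dither of mesh $\Delta\le\Delta_0$ and size $\sigma$, then*
$$\mathbb EM_\tau(T)\le c\,(\eta/\sigma^2)^{\frac r{r+2}}\,T^{\frac2{r+2}}. \tag{10}$$
*The constant does not depend on the scheme, $w_0$, $\sigma$ or $T$.*

### 4.2 Discrete Triggering Condition Scenario

Now let the plant be linear. We transmit the state with a period $\tau_1>h$, and add one optional message in each period.

Let $\alpha$ and $\beta$ be matrix functions with $r$ columns, supported on $[0,h/2]$ and $[h/2,h]$ respectively. On $[k\tau_1,(k+1)\tau_1)$ put
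$$u=-F\hat x-\beta(t-k\tau_1)\ell_k,\qquad \dot{\hat x}=(A+EL)\hat x+Bu,\qquad\hat x(k\tau_1)=x(k\tau_1), \tag{11}$$
where
$$\ell_k=\int_0^{h/2}\alpha(t)^\top(w-Lx)(k\tau_1+t)\,dt.$$
By linearity, $\ell_k=\Xi x(k\tau_1)+\zeta_k$. Here $\Xi$ is a fixed matrix, and $\zeta_k\in\mathbb R^r$ is a fixed linear function of the disturbance in the current period.

*Triggering Condition:* If $i-1$ optional messages have been omitted so far, transmit $\zeta_k$ at time $k\tau_1+h/2$ if and only if
$$|\zeta_k|\ge\delta_i. \tag{12}$$
When no message arrives, the actuator replaces $\zeta_k$ by zero.

Indexing a summable threshold by a counter is the idea of the discrete condition in [1]. Here the counter records omissions, so bias is spent only when a message is saved.

**Theorem 4.2.** *Let the plant be linear and satisfy Assumption 3.1. There are a dyadic rational $\tau_1>h$, functions $\alpha,\beta$ and $\kappa>0$ such that, for all square-summable thresholds, the scheme (11)–(12) has incremental gain $\Gamma$ on $\mathscr W_\infty$ with bias $\kappa\sum_i\delta_i^2$. Its inter-event times are at least $h/2$.*

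*Let $\tau\in(h,\tau_1]$ and $\eta>0$. Let $w$ be a dither of size $\sigma$ whose mesh divides $\tau_1$, with $\nu_0$ uniform on the unit ball. Then:*

1. *For each sufficiently large $T$, there are thresholds with bias $\eta$ for which*
$$\mathbb EM_\tau(T)\ge c\,(\eta/\sigma^2)^{\frac r{r+2}}\,T^{\frac2{r+2}},$$
*with $c$ independent of $\eta,\sigma,T$.*
2. *The single sequence $\delta_i^2\propto1/(i\ln^2(i+1))$, normalized to bias $\eta$, gives $\mathbb EM_\tau(T)\ge c'(T/\ln^rT)^{2/(r+2)}$ for some $c'>0$ and all large $T$.*

Thus (10) is sharp for $\tau\in(h,\tau_1]$. This concerns the number of long silences. We do not claim that the scheme lowers the total number of events.

**Remark 4.1.** The two kinds of decay considered in [1] behave differently here. Let $r=1$, and use in (12) a square-summable threshold $\delta_k$ indexed by time. For fine meshes $\zeta_k$ has a bounded density. The expected number of omissions is then at most $c\sum_{k\le T/\tau_1}\delta_k/\sigma=O(T^{1/2})$. The counter achieves $T^{2/3}$, up to a logarithm if the horizon is unknown.

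## 5 Illustrative Examples

**Example 5.1.** Consider $\dot x=-x+u+w$ and $z=(x,u)$, with $\Gamma^2=4/7$. Then $P=F=2/3$, $L=7/6$ and $A_c=-1/2$.

A singular vector of $H_\tau$ with singular value $\Gamma$ satisfies $\ddot e=-\frac34e$, $e(0)=0$ and $\dot e(\tau)=e(\tau)/6$. Hence $r=1$ and
$$h=\tfrac2{\sqrt3}\arctan(3\sqrt3)\approx1.594.$$
Let $w$ be a uniform dither with a sufficiently fine mesh. By Theorem 3.2, every scheme with incremental gain $\Gamma$ and finite bias almost surely uses at least $0.62$ events per unit time, however small $\sigma$ is.

The ordinary gain behaves quite differently. Fix $\eta>0$, and remain silent with $u=0$ while
$$b(t)=\eta+\Gamma^2\|w\|_t^2-\|z\|_t^2-Px(t)^2$$
is positive. If $b$ reaches zero, start (9) with period $h$. Identity (15) below shows that $b\ge0$ at all times. This scheme therefore has ordinary gain $\Gamma$ with bias $\eta$.

With $u=0$, the time averages of $w^2$ and $x^2$ converge almost surely to $\sigma^2/3$ and $O(\Delta)\sigma^2$. For small $\Delta$, the infimum of $b-\eta$ is thus $\sigma^2$ times an almost surely finite random variable. As $\sigma\to0$, the probability that this scheme *never transmits* tends to one.

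**Example 5.2.** Consider $\dot x=-x+x^3+xw+u+w$ near the origin, with the same output and the same $\Gamma$. Its linearization is that of Example 5.1.

For small $\rho$, every $\rho$-bounded scheme with incremental gain $\Gamma$ and finite bias almost surely uses at least $0.62$ events per unit time on a noisy disturbance. For small $Q$, the controller (9) with $\tau=1.59$ meets the specification with zero bias and fewer than $0.63$ events per unit time.

## 6 Conclusion

For linear plants with noisy disturbances and an output that includes the input, event triggering does not reduce the long-run communication needed for an incremental $\mathcal L_2$-gain, even with a finite bias. The same lower bound governs nonlinear plants in the small-signal limit. Under Assumption 3.1 and with free holds, periodic sampling attains this limit, and a bias buys only sublinearly many longer silences.

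Two questions remain open. For nonlinear plants with a zero-order hold we have proved the lower bound but not its attainment. For silences longer than $\tau_1$, we have not shown that the exponent in (10) is the best possible.

## 7 Appendix

We use two published results.

**Rademacher's theorem** [16, Ch. 6]. A Lipschitz map from an open subset of a Euclidean space into a Hilbert space is differentiable almost everywhere. By the Lebesgue density theorem, its derivative vanishes almost everywhere on each level set.

**The distance formula** [13, 14]. Let $\mathscr D_0\supset\dots\supset\mathscr D_N$ be Hilbert spaces, let $\mathscr M_0\supset\dots\supset\mathscr M_N$ be closed subspaces of a Hilbert space $\mathscr Z$, and let $G:\mathscr D_0\to\mathscr Z$ be bounded. Then, over bounded linear maps $X$,
$$\min\{\|G+X\|:X\mathscr D_j\subset\mathscr M_j\ \text{for all }j\}=\max_j\ \sup_{\omega\in\mathscr D_j,\ \|\omega\|=1}\operatorname{dist}(G\omega,\mathscr M_j).$$

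*Proof of Theorem 3.1.* Fix an integer $T$ and a decomposition $w=w_0+\nu$ with mesh $\Delta$, and condition on $w_0$. Let $\mathscr E$ be the Euclidean space of $\Delta$-step functions on $[0,T]$. The dither has a density on $\mathscr E$. Since $u$ is a component of $z$, the map
$$\Phi(\nu)=u^{w_0+\nu}|_{[0,T]}$$
is Lipschitz into $\mathcal L_2[0,T]$. It is therefore almost surely differentiable at $\nu$.

Fix rationals $0<s<t<T$. Let $S$ be the set of $\nu$ whose run has no event in $[s,t]$, and let $\mathscr E_s$ consist of the elements of $\mathscr E$ that vanish on $[0,s]$. By (S2), the restriction of $\Phi$ to $[0,t]$ is constant on the intersection of $S$ with each coset of $\mathscr E_s$. The level-set property and Fubini's theorem give, for almost every $\nu\in S$:

(i) $D\Phi(\nu)\omega=0$ on $[0,t]$ for all $\omega\in\mathscr E_s$.

For a zero-order hold, the restriction of $\Phi$ to $[s,t]$, minus its mean value, vanishes on $S$. Hence, for almost every $\nu\in S$:

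(ii) $D\Phi(\nu)\omega$ is constant on $[s,t]$ for all $\omega\in\mathscr E$.

There are countably many choices of $T,\Delta,s,t$. So, almost surely, the limit
$$K\omega=\lim_{\xi\to0}\frac{u^{w+\xi\omega}-u^w}{\xi}$$
exists in $\mathcal L_2$ on bounded intervals for every compactly supported dyadic step function $\omega$. It is linear in $\omega$. It satisfies (i), and (ii) when applicable, on every rational interval without events.

The difference quotient of the state solves a linear equation whose coefficients are averaged Jacobians of $f$. These are bounded, and converge in measure to the Jacobians along the run. By Gronwall's inequality, the difference quotient of $z$ converges to the output $\delta z$ of the linearization driven by $(K\omega,\omega)$. Thus (3) gives
$$\|K\omega\|_T\le\|\delta z\|_T\le\Gamma\|\omega\|_T,$$
and $K$ extends to $\mathcal L_2[0,\infty)$ with the same bound.

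Let $t_j$ be the events of the run. A function vanishing on $[0,t_j]$ is a limit of dyadic step functions, each vanishing on $[0,s]$ for some rational $s\in(t_j,t_{j+1})$. By (i) and (ii), its image lies in $\mathscr U_j$. $\square$

*Proof of Lemma 3.1.* Restrict an admissible schedule to the interior of a subinterval and translate it to the origin. The result is admissible, as one sees by applying $K$ to disturbances supported in that subinterval. Consequently $\mu(R)\ge\lfloor R/R_0\rfloor\mu(R_0)$ for all $R_0$. It follows that $\mu(R)/R$ tends to $\phi'=\sup_R\mu(R)/R$. The same restriction argument gives $\phi\ge\phi'$.

Suppose $\phi'<\infty$. Take a minimal admissible schedule on $[0,R]$, with counting function $N(t)$, and put $\epsilon=R^{-1/2}$. Let $s$ maximize the upper semicontinuous function $N(t)-(\phi'+\epsilon)t$ on $[0,R]$. Comparison with $t=0$ gives
$$(\phi'+\epsilon)s\le N(s)\le\phi'R,$$
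so $R-s\to\infty$ as $R\to\infty$. Restrict the schedule to $(s,R)$ and translate it. By maximality, its $i$th point satisfies $t_i^R\ge i/(\phi'+\epsilon)$. We set $t_i^R=\infty$ if there is no such point.

The corresponding maps $K_R$, extended by zero, have norm at most $\Gamma$. Along a subsequence they converge in the weak operator topology to some $K$, and each $t_i^R$ converges to some $t_i\in[i/\phi',\infty]$. Let $\pi$ be the set of finite limits. It has at most $\phi'T$ points in $(0,T]$.

The gain bound passes to $K$ on every finite horizon, by weak lower semicontinuity of the norm. For a zero-order hold, constancy between the points of $\pi$ also passes to weak limits.

Finally, suppose $t_j<t_{j+1}$ and $\omega$ vanishes on $[0,t_j+a]$ for some $a>0$. For large $R$, $K_R\omega$ vanishes on $[0,t_{j+1}^R)$. Hence $K\omega$ vanishes on $[0,t_{j+1})$, and by density this also holds for $a=0$. Thus $\pi$ is admissible and $\phi\le\phi'$. $\square$

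*Proof of Lemma 3.2.* Condition on $w_0$. Let $I_k=[s_k,s_k+R]$, and let $S_k$ be the set of outcomes with no event in $s_k+J$. Decompose the dither on $I_k$ orthogonally as $y_k+\xi_k$, with $\xi_k$ in the translate of $V$. Let $\mathcal G_k$ be generated by $y_k$ and by the dither before $s_k$. Put
$$\bar\xi_k=\frac{\mathbb E[\xi_k1_{S_k}\mid\mathcal G_k]}{\mathbb P(S_k\mid\mathcal G_k)},\qquad a_k=\mathbb E\big[1_{S_k}\|\xi_k-\bar\xi_k\|^2\big],$$
with $\bar\xi_k=0$ when the denominator vanishes.

Define a second disturbance $\tilde w$ by replacing $\xi_k$ with $\bar\xi_k$ in every window for which $S_k$ holds, and leaving $w$ unchanged elsewhere. The new dither values are conditional means of values in the ball of radius $\sigma$. Hence $\tilde w\in\mathscr W_Q$ almost surely, and
$$\mathbb E\|w-\tilde w\|_T^2=\sum_ka_k.$$

Now condition on $\mathcal G_k$ and on $S_k$. By (S1), all earlier replacements are determined by the dither before $s_k$. Thus $\tilde w$ is fixed on $[0,s_k+R]$, and so is its output $\tilde Z$ on $I_k$. We need no information about the events of this second run.

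Let $Z(\xi_k)$ be the output of the original run on $I_k$, and let $\xi,\xi'$ be independent samples from the conditional law of $\xi_k$. Both produce runs with no event in $s_k+J$, so (5) applies to them. Under this conditional law,
$$\mathbb E\|Z(\xi)-\tilde Z\|^2\ge\tfrac12\mathbb E\|Z(\xi)-Z(\xi')\|^2\ge\tfrac12\Gamma'^2\,\mathbb E\|\xi-\xi'\|^2=\Gamma'^2\,\mathbb E\|\xi-\bar\xi_k\|^2.$$
The first inequality holds because the mean square distance to any fixed point is at least the variance. Summing over the windows gives $\mathbb E\|z^w-z^{\tilde w}\|_T^2\ge\Gamma'^2\sum_ka_k$. Since (3) holds for every pair of disturbances,
$$(\Gamma'^2-\Gamma^2)\sum_ka_k\le\eta(T). \tag{13}$$

Let $D$ be the dimension of the space of $\Delta$-step functions on $I_k$. Given the past, the dither on $I_k$ has a density bounded by $c\sigma^{-D}$ and supported in a ball of radius $\sigma\sqrt R$. Also, $\bar\xi_k$ is then a function of $y_k$ alone. Integrating first in $\xi_k$ gives, for every $\delta>0$,
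$$\mathbb P(\|\xi_k-\bar\xi_k\|\le\delta)\le c(\delta/\sigma)^r.$$
By Markov's inequality, $\mathbb P(S_k)\le a_k/\delta^2+c(\delta/\sigma)^r$. With (13),
$$\sum_k\mathbb P(S_k)\le c\,\eta(T)/\delta^2+cm(\delta/\sigma)^r.$$
Choose $\delta^{r+2}=\eta(T)\sigma^r/m$, or let $\delta\to0$ if $\eta(T)=0$. $\square$

*Proof of Lemma 3.3.* We first compare (1) with (2). Take two $\rho$-bounded runs with the same state at the start of a window of length $R$. Denote the differences of their signals on the window by $\delta w,\delta u,\delta z$. Continuity of the Jacobians, Gronwall's inequality and $\|\delta u\|\le\|\delta z\|$ give
$$\|\delta z-G_w\delta w-G_u\delta u\|\le\epsilon(\rho)\big(\|\delta z\|+\|\delta w\|\big), \tag{14}$$
where $\epsilon(\rho)\to0$ as $\rho\to0$. For a linear plant the left side is zero.

Let $\pi$ be a schedule on $[0,R]$ with fewer than $n$ points. It is not admissible. Since $\|G_uu\|\ge\|u\|$, the spaces $\mathscr M_j=G_u\mathscr U_j$ are closed and $G_u$ has a bounded inverse on its range. Apply the distance formula to $G_w$, with $\mathscr D_j$ the disturbances vanishing on $[0,t_j]$. We obtain an index $j$, a unit vector $\omega\in\mathscr D_j$ and $\Gamma_2>\Gamma$ such that
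$$\inf_{u\in\mathscr U_j}\|G_w\omega+G_uu\|>\Gamma_2.$$
The left side is continuous in $\omega$. So there is $d_0>0$ such that, for every sufficiently fine mesh, $\omega$ may be taken to be a unit step function vanishing on $[0,t_j+d_0]$.

For small $d<d_0$ put
$$J=\bigcup_i[t_i+d,\,t_{i+1}-d],\qquad V=\operatorname{span}\{\omega\}.$$
Consider two runs as in Definition 3.1, with the window translated to $[0,R]$. By (S2), $\delta u=0$ on $[0,t_{j+1}-d]$. For a zero-order hold, $\delta u$ is also constant on each component of $J$.

For a free hold, let $u_1=1_J\,\delta u$. For a zero-order hold, let $u_1$ be the function that agrees with $\delta u$ on $J$ and is constant on each $(t_i,t_{i+1})$. In both cases $u_1\in\mathscr U_j$ and $\|u_1\|\le(1+O(d))\|\delta u\|$.

The difference $u_1-\delta u$ is supported on a set of measure $O(d)$. Its $\mathcal L_1$-norm, and hence its effect on the state of (2), is $O(\sqrt d)\|\delta u\|$. Therefore
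$$\Gamma_2\|\delta w\|\le\|G_w\delta w+G_uu_1\|\le(1+O(\sqrt d))\,\|G_w\delta w+G_u\delta u\|,$$
with constants independent of the mesh. For small $d$ and $\rho$, this and (14) give (5) with some $\Gamma'>\Gamma$.

Each point of the compact cube $[0,R]^{n-1}$ determines such a schedule, namely the set of its coordinates in $(0,R)$. The points whose coordinates all avoid the corresponding $J$ form an open neighbourhood of it. Take a finite subcover, and the smallest of the resulting values of $\rho$, $\Delta_0$ and $\Gamma'$. $\square$

The remaining proofs use Assumption 3.1. For the linear plant, put $v=w-Lx$. Completing squares gives
$$\|z\|_T^2-\Gamma^2\|w\|_T^2+\big[x^\top Px\big]_0^T=\|u+Fx\|_T^2-\Gamma^2\|v\|_T^2. \tag{15}$$
If $H_\tau^*H_\tau v=\Gamma^2v$, then $v$ and $H_\tau v$ are outputs of the autonomous linear system formed by (8) and its adjoint. In particular, they are analytic.

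*Proof of Lemma 4.1.* Let $W=H_\tau^*H_\tau-\Gamma^2I$ and $q(v)=\langle v,Wv\rangle$. Let $V_0$ be the kernel of $H_h^*H_h-\Gamma^2I$, with its elements extended by zero to $[0,\tau]$. Then $q\ge0$ on $V_0$. By analyticity, $W$ is injective on $V_0$. Since
$$q(v+\epsilon Wv)=q(v)+2\epsilon\|Wv\|^2+O(\epsilon^2)\|v\|^2,$$
the form $q$ is positive definite on the $r$-dimensional space $V_1=(I+\epsilon W)V_0$ for small $\epsilon>0$.

For $v\in V_1$, define a trajectory $(x^*,u^*,\omega)$ of (2) as follows. On $[0,\tau]$ take $u^*=0$ and $\omega=v+Lx^*$, so that $x^*$ solves (8). After $\tau$ take $u^*=-Fx^*$ and $\omega=Lx^*$, so that $\dot x^*=A_cx^*$. The map $v\mapsto\omega$ is linear and injective. By (15), the output $z^*$ satisfies
$$\|z^*\|_R^2-\Gamma^2\|\omega\|_R^2=q(v)-x^*(R)^\top Px^*(R).$$

Let $x,z$ be the response to the same $\omega$ and any input that vanishes on $[0,\tau]$. The two trajectories agree up to $\tau$. After $\tau$, the relation $PA_c=-A^\top P-C^\top C$ gives
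$$\frac d{dt}\big[x^{*\top}P(x-x^*)\big]=-z^{*\top}(z-z^*).$$
By observability on $[R-1,R]$, we have $|x(R)-x^*(R)|\le c\|z-z^*\|_R$, with $c$ independent of $R$. Hence
$$\|z\|_R^2\ge\|z^*\|_R^2-2c|x^*(R)|\,\|z-z^*\|_R+\|z-z^*\|_R^2\ge\|z^*\|_R^2-c^2|x^*(R)|^2.$$
Since $A_c$ is Hurwitz, for a large integer $R$ we obtain $\|z\|_R^2-\Gamma^2\|\omega\|_R^2\ge q(v)/2$ on $V_1$. Take $V$ to be the image of $V_1$, restricted to $[0,R]$. $\square$

*Proof of Theorem 3.3.* Suppose an admissible schedule on $[0,\infty)$ has a gap longer than $h$. Applying $K$ to a disturbance from Lemma 4.1, started at the beginning of that gap, contradicts the gain bound. Thus $\phi(\Gamma)\ge1/h$.

Apply (9) to (2), and let $\|H_\tau\|=\theta\Gamma$ with $\theta\le1$. On each period, $e=x-e^{A_c(t-k\tau)}x(k\tau)$ solves (8), and $u+Fx=H_\tau v$. By (15) and causality, for any initial state,
$$\|z\|_T^2+(1-\theta^2)\Gamma^2\|v\|_T^2\le\Gamma^2\|w\|_T^2+x(0)^\top Px(0). \tag{16}$$
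Taking $\tau=h$ proves $\phi(\Gamma)=1/h$.

Now let $\tau<h$, so that $\theta<1$. We have $\dot x=A_cx+B(u+Fx)+Ev$ with $A_c$ Hurwitz. For $x(0)=0$ this gives $\|w\|_T\le c\|v\|_T$. By (16), the linear loop has a gain $\Gamma_1<\Gamma$.

With $w=0$, inequality (16) and observability give $\sum_k|x(k\tau)|^2<\infty$ for every $x(0)$. The periodic linear loop is therefore exponentially stable. If an input $\psi$ is added to $\dot x$, the loop has finite $\mathcal L_2$- and $\mathcal L_\infty$-gains from $(w,\psi)$ to $(x,u)$.

For (1), take $\psi=f(x,u,w)-Ax-Bu-Ew$. Given $\epsilon>0$, shrink $\rho$ so that $\psi$ and $g(x)-Cx$ are $\epsilon$-Lipschitz where $|x|,|u|,|w|\le\rho$. For small $\epsilon$, the $\mathcal L_\infty$ estimate gives $|x|,|u|\le cQ$ as long as the signals remain in this set. The state is continuous, and $|u|\le c|x(k\tau)|$ on each period. So for small $Q$ the signals never leave the set.

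Apply the $\mathcal L_2$ estimate to the difference of two runs. It shows that both nonlinear remainders differ by $O(\epsilon)\|w-\tilde w\|_T$. The incremental gain is at most $\Gamma_1+O(\epsilon)\le\Gamma$. $\square$

*Proof of Theorem 4.1.* Choose $\tau'\in(h,\tau)$ and $d=2^{-l}<\tau-\tau'$ with $l\ge0$. Take $R$ and $V$ from Lemma 4.1, applied to $\tau'$.

Orthogonal projection onto the $\Delta$-step functions tends to the identity uniformly on the unit sphere of $V$. For fine meshes, the projected space therefore has dimension $r$ and satisfies the inequality of that lemma with a fixed constant above $\Gamma$. By (S2) and (14), it forms a probe with $J=[0,\tau']$ when $\rho$ is small. We also require $\Delta_0\le d$.

Each open interval of length $\tau$ contains some $s+J$ with $s\in d\mathbb Z$, and disjoint intervals give different $s$. Split these starting times in $[0,T]$ into $R/d$ classes modulo $R$. Apply Lemma 3.2 to each class, on the horizon $T+R$ and with $m\le T/R+1$. This proves (10) for $T\ge\tau$. For $T<\tau$ the left side is zero. $\square$

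*Proof of Theorem 4.2.* Let $v_1,\dots,v_r$ be an orthonormal basis of $\ker(H_h^*H_h-\Gamma^2I)$, and put $y_j=H_hv_j/\Gamma$. By analyticity, each of these two families is linearly independent on every subinterval. So we can choose $\alpha$ supported on $[0,h/2]$ and $\beta_0$ supported on $[h/2,h]$, with columns biorthogonal to $(v_j)$ and $(y_j)$ respectively.

Put $Y=H_h-\epsilon\beta_0\alpha^*$. For $v$ in the kernel, $\langle H_hv,\beta_0\alpha^*v\rangle=\Gamma\|v\|^2$. On the orthogonal complement of the kernel, the compact operator $H_h$ has norm below $\Gamma$. For $v$ in the kernel and $v'$ in its complement, it follows that
$$\|Y(v+v')\|^2-\Gamma^2\|v+v'\|^2\le-\big(2\epsilon\Gamma-O(\epsilon^2)\big)\|v\|^2-\big(c-O(\epsilon)\big)\|v'\|^2+O(\epsilon)\|v\|\|v'\|.$$
Thus $\|Y\|<\Gamma$ for small $\epsilon>0$. Fix such an $\epsilon$ and set $\beta=\epsilon\beta_0$. The operators $H_\tau$, extended by zero, are norm continuous in $\tau$. Hence, for some dyadic $\tau_1>h$,
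$$\|H_{\tau_1}-\beta\alpha^*\|=\theta\Gamma,\qquad\theta<1.$$
This operator is causal, because of the supports of $\alpha$ and $\beta$.

If no message is omitted, then $u+Fx=(H_{\tau_1}-\beta\alpha^*)v$ on each period. As in the proof of Theorem 3.3, this linear loop has a gain $\Gamma_1<\Gamma$.

Suppose errors $d_k$ are added to the $\ell_k$. Their contribution to the output is the response with $w=0$. By (15), it satisfies
$$\|z\|_T^2\le\big(\theta\Gamma\|v\|_T+c\|d\|_{\ell_2}\big)^2-\Gamma^2\|v\|_T^2\le\frac{c^2}{1-\theta^2}\|d\|_{\ell_2}^2.$$
Under (12), every run is a run of the linear loop with $\|d\|_{\ell_2}^2\le\sum_i\delta_i^2$. By superposition,
$$\|z^w-z^{\tilde w}\|_T\le\Gamma_1\|w-\tilde w\|_T+c\Big(\sum_i\delta_i^2\Big)^{1/2}.$$
Since $\Gamma_1<\Gamma$, squaring gives (3) with bias $\kappa\sum_i\delta_i^2$. Events occur only at the times $k\tau_1$ and $k\tau_1+h/2$, so they are at least $h/2$ apart.

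For the stated dither, the $\zeta_k$ are independent and identically distributed. Each is a linear image, of rank at most $r$, of a vector that is uniform on a product of balls centred at zero. Therefore
$$\mathbb P(|\zeta_k|<\delta)\ge c\min\{1,\delta/\sigma\}^r.$$
Each omission produces an open interval of length $\tau_1$ without events. The waiting times between omissions are geometric. So the time $T_n$ at which $n$ such intervals are complete satisfies
$$\mathbb ET_n\le c\sum_{i\le n}\max\{1,\sigma/\delta_i\}^r.$$
If $\mathbb ET_n\le T/2$, Markov's inequality gives $\mathbb EM_\tau(T)\ge n/2$.

For part 1, take $\delta_i^2=\eta/(\kappa n)$ for $i\le n$, and $\delta_i=0$ afterwards. For large $n$, we get $\mathbb ET_n\le c\,n^{1+r/2}(\sigma^2/\eta)^{r/2}$. Choose $n$ to be the integer part of a small multiple of $(\eta/\sigma^2)^{r/(r+2)}T^{2/(r+2)}$.

For part 2, $\mathbb ET_n=O(n^{1+r/2}\ln^rn)$. Choose $n$ to be the integer part of a small multiple of $(T/\ln^rT)^{2/(r+2)}$. $\square$
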